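# Global Full-Pose Tracking for Aerial Vehicles with a Convex Force Set: An Exact Condition and a Near-Optimal Orientation Planner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study position and orientation tracking for a rigid aerial vehicle whose moment is unconstrained and whose body-frame force lies in a closed convex set, as in the usual Laterally Bounded Force (LBF) models. For feasible references with bounded derivatives, uniform exponential tracking with bounded force is possible if and only if an explicit integral condition holds. The condition allows the nominal force to lie on the boundary of the set and to vanish. When it holds, one feedback law tracks from every initial state, at a rate independent of that state. If the thrust is unbounded, one switch gives global exponential stability. For unfeasible references with nonvanishing force and a thrust margin, a planner with short preview turns the closest feasible orientation, even a discontinuous one, into an orientation that is tracked together with the exact position. If the closest feasible orientation is uniformly continuous, the planner can be tuned to match, within constant factors, the steady-state error and moment of any sufficiently accurate motion. If it is Lipschitz with recurring corners, the best error for a large steady-state moment $M$ is of order $1/M$.

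## I. Introduction

A multi-rotor with tilted propellers can push sideways without rotating, but only up to a limit. Its position and orientation can therefore be assigned independently for some maneuvers and not for others. A controller should track the full pose in the first case. In the second, it should track the position and stay near the best available orientation.

Franchi, Carli, Bicego and Ryll [1] formalized this problem with the class of LBF vehicles. Their controller computes a desired orientation $R_d$ by optimization and tracks it. Their main theorem gives exponential stability provided that the optimizer's output has an angular velocity and acceleration at all times, and that the initial rotational errors lie in a bounded region. Their second theorem recovers the reference orientation if the nominal force also keeps a positive distance from the boundary of the force set.

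These hypotheses exclude ordinary maneuvers. For a level sinusoidal flight that exceeds the lateral bound, the optimal orientation has four corners per period, and no bounded moment makes the vehicle converge to it (Sec. V). For a quadrotor, the distance to the boundary is always zero.

We prove the following for closed convex force sets, unconstrained moment, and references with bounded derivatives.

1. A feasible reference can be tracked uniformly and exponentially with bounded force exactly when it has *persistent authority*. An explicit feedback then tracks it from every initial state (Theorem 1).
2. If the thrust is also unbounded, the exponential estimate holds with one constant for all initial states (Theorem 2).
3. For unfeasible references with nonvanishing force and a thrust margin, no regularity of the optimizer is needed. With a short preview, the position is tracked from every initial state at any prescribed rate (Theorem 3).
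4. If, in addition, the optimizer's output is uniformly continuous, the resulting trade-off between small orientation error and moment is optimal up to constant factors (Theorem 4).

Section I-A reviews earlier work and Sec. II gives the model. Section III contains the controller and the characterization. Section IV constructs $R_d$ for unfeasible references. Examples and conclusions are in Secs. V and VI, and two lemmas are proved in the Appendix.

### A. Motivations and State of the Art

The controller of [1] extends the geometric quadrotor controller of [2]. Giving priority to position under a limit on thrust tilting also appears in [3].

The closest later works are those of Invernizzi and Lovera [4] and of Invernizzi, Lovera and Zaccarian [5]. They treat conic force sets and replace the optimization by a dynamic attitude planner. The result of [4] is local and exponential, and its planner starts modifying the reference inside a boundary layer of the cone. The planner of [5] has a differentiable output. It gives asymptotic stability for all position errors and a sublevel set of attitude errors, when the nominal force is strictly below the maximum and its vertical component stays away from zero.

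For collinear rotors, hybrid controllers give global results [6], [7]. Martins, Cardeira and Oliveira [7] obtain robust global asymptotic and semi-global exponential tracking with saturated thrust and moment. They require a vertical reference acceleration smaller than gravity and a strict thrust margin. Willebeek-LeMair and Woolsey [8] allow all smooth position references, including free fall, and obtain practical tracking with unbounded thrust.

These tracking theorems give sufficient conditions for particular force sets. We are not aware of an earlier necessary and sufficient condition for general convex sets, or of an LBF planner with a matching lower bound.

Several of our tools are known. Our condition is a time-varying relative of Brammer's condition for one-sided inputs [9] and of persistency of excitation for the double integrator [10]. We use nested saturations [11] and the integral construction of strict Lyapunov functions [12]. The attitude loop imposes linear dynamics on modified Rodrigues parameters [13], lifted continuously as in [14], [7]. As in [4], [5], we resolve the force in the desired frame and describe orientations relative to a frame aligned with the force. The comparison argument in Theorem 4 is standard in approximation theory [15].

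**Remark 1 (Scope).** As in [1], the moment is an unconstrained input, independent of the force. Our moment bounds concern the steady state, whereas [7] also bounds the transient. We do not analyze noise or model errors. Unlike those of [1], our gains must satisfy certain inequalities.

## II. Aerial Vehicles with a Convex Force Set

Let $p$ be the position, $R\in SO(3)$ the orientation, $\omega$ the body angular velocity and $J$ the inertia matrix. With forces expressed per unit mass,

$$\ddot p=-ge_3+Ru_1,\qquad u_1\in\mathcal U(t),\tag{1}$$

$$\dot R=R[\omega]_\times,\qquad J\dot\omega=-\omega\times J\omega+u_2 .\tag{2}$$

The set $\mathcal U(t)\subset\mathbb R^3$ is nonempty, closed and convex, and depends measurably on $t$. It may be unbounded or have empty interior.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_X$ for the projection onto a closed convex set $X$. The projection onto the centered ball of radius $\eta$ is $\operatorname{sat}_\eta$, and $(\cdot)_+$ is the positive part. Differential relations hold almost everywhere.

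**Remark 2 (LBF vehicles).** The three basic vehicles of [1] have $u=(u_x,u_y,u_z)\in\mathcal U$ when $u_z\ge0$ and, respectively,

$$u_x=u_y=0,\qquad u_x^2+u_y^2\le u_z^2\tan^2\alpha,\qquad u_x^2+u_y^2\le r_{xy}^2 .$$

These are the underactuated, conic and cylindric cases. Our model also includes thrust limits, force polytopes, and sets that change during flight.

## III. Global Full-Pose Control on SE(3)

Let $p_r(t)$, $t\ge0$, be the reference position and $f=\ddot p_r+ge_3$ the nominal force. Throughout, $f$ is $L$-Lipschitz and $|f|\le F$, with $F\ge1$. Put $\Lambda=1+F^2$.

**Definition 1.** An orientation trajectory $R_d(t)$ is *admissible* if its angular velocity $\omega_d$ is bounded and Lipschitz, and $u_d:=R_d^Tf\in\mathcal U(t)$ for all $t$. Its nominal moment is $u_2^d=J\dot\omega_d+\omega_d\times J\omega_d$.

For a feasible reference $(p_r,R_r)$ we take $R_d=R_r$. Otherwise $R_d$ comes from Sec. IV. Define

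$$e_p=p-p_r,\quad e_v=\dot e_p,\quad Q=RR_d^T,\quad e_\omega=R_d(\omega-\omega_d),$$

so that $\dot Q=Q[e_\omega]_\times$. The total error is

$$x=|e_p|+|e_v|+\|R-R_d\|+|e_\omega| .$$

The force corrections available without rotating form the convex set $W(t)=R_d\,\mathcal U(t)-f$, which contains $0$. For $y\in\mathbb R^3$, let

$$\sigma(t,y)=\max_{w\in W(t),\,|w|\le1}y^Tw,\qquad a(t,y)=\sigma(t,y)^2+|f(t)\times y|^2 .$$

The first term of $a$ measures the ability to accelerate along $y$ by changing the body force. The second measures the ability to do so by a small rotation.

**Definition 2.** The pair $(p_r,R_d)$ has *persistent authority* if there are $T,\mu>0$ such that

$$\frac1T\int_t^{t+T}a(\tau,n)\,d\tau\ge\mu\qquad\text{for all }t\ge0,\ |n|=1 .\tag{3}$$

Since $a(t,n)\le\Lambda$, we have $\mu\le\Lambda$. The next proposition helps to verify (3).

**Proposition 1.** Fix $t$ and a unit vector $n$.

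(i) If $w^\pm\in W(t)$ satisfy $|w^\pm|\le1$ and $\pm f^Tw^\pm\ge\beta>0$, then $a(t,n)\ge\beta^2/(F^2+4)$.

(ii) If $\mathcal U(t)$ contains the ray $\mathbb R_{\ge0}e_3$ and $e_3^Tu_d>0$, then (i) applies with $\beta=(e_3^Tu_d)^2/F$.

*Proof.* Let $\hat f=f/|f|$ and $q=|\hat f\times n|$, so that $|n^T\hat f|\ge1-q$. Choose $w^\pm$ according to the sign of $n^T\hat f$. Since $\beta\le|f|$,

$$\sigma(t,n)\ge(1-q)\beta/|f|-q\ge\beta/|f|-2q .$$

Thus $\beta\le F\sigma+2|f\times n|$, and the Cauchy–Schwarz inequality gives (i).

For (ii), closedness and convexity give $u_d+e_3\in\mathcal U(t)$ and $(1-1/F)u_d\in\mathcal U(t)$. Take $w^+=R_de_3$ and $w^-=-f/F$. ∎

By Jensen's inequality, the vehicles of Remark 2 therefore satisfy (3) whenever $\inf_t\int_t^{t+T}e_3^Tu_d\,d\tau>0$. No lateral margin is needed.

We now define the controller. For $\theta\in\mathbb R^3$, let $\mathcal Q(\theta)$ be the rotation about $\theta$ by the angle $\varphi=4\arctan(|\theta|/4)$. Thus $\theta/4$ is a modified Rodrigues vector. From $0\le|\theta|-\varphi\le|\theta|^2/16$ and $|e^{i\varphi}-1-i\varphi|\le\varphi^2/2$ we get

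$$\|\mathcal Q(\theta)-I\|\le|\theta|,\qquad\|\mathcal Q(\theta)-I-[\theta]_\times\|\le|\theta|^2 .\tag{4}$$

At the initial time $t_0$, choose $\theta$ with $\mathcal Q(\theta)=Q$ and $|\theta|\le4$. Afterwards, follow the continuous solution of $\mathcal Q(\theta)=Q$. This branch is the only memory of the feedback. The standard kinematics [13] read

$$\dot\theta=Ge_\omega,\qquad G=\Big(1-\frac{|\theta|^2}{16}\Big)I+\frac12[\theta]_\times+\frac18\theta\theta^T,$$

with $G^TG=(1+|\theta|^2/16)^2I$. Hence $|e_\omega|\le|\dot\theta|$ at all times, and $|\theta(t_0)|+|\dot\theta(t_0)|\le2x(t_0)$.

Define

$$\phi=\operatorname{sat}_{\eta_p}(\lambda e_p),\quad s=-e_v-\phi,\quad z=\operatorname{sat}_{\eta_v}(s),\quad\theta_c=k\,f\times z .$$

The control law is

$$u_1=\Pi_{\mathcal U(t)}\big(R_d^T(f+kz)\big),\tag{5}$$

$$u_2=\omega\times J\omega+J\Big(\dot\omega_d-\omega_d\times\omega-R_d^TG^{-1}\big[\dot Ge_\omega+2\kappa\dot\theta+\kappa^2(\theta-\theta_c)\big]\Big).\tag{6}$$

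Here $\dot\theta$ and $\dot G$ are known functions of $(\theta,e_\omega)$. The law never divides by a force and never differentiates the projection. It always satisfies $u_1\in\mathcal U(t)$ and $|u_1-u_d|\le k\eta_v$.

Given (3), put $\vartheta=\mu/(192\Lambda)$ and choose

$$0<k\le\frac{\mu}{3\Lambda^2T},\qquad\lambda=\frac{k\mu}{48},\qquad\eta_v=\frac{\vartheta}{2Fk},\qquad\eta_p=\vartheta\eta_v .\tag{7}$$

Then $k\eta_v\le1$ and $k\Lambda\vartheta=\lambda/4$.

**Theorem 1.** Let $R_d$ be admissible. The following are equivalent.

(a) There are $C,\gamma,r,N>0$ with the following property. From every $t_0\ge0$ and every state with $x(t_0)\le r$, some input with $u_1\in\mathcal U(t)$ and $|u_1-u_d|\le N$ achieves $x(t)\le Ce^{-\gamma(t-t_0)}x(t_0)$ for all $t\ge t_0$. The input may depend on the whole future reference.

(b) The pair $(p_r,R_d)$ has persistent authority.

(c) For some fixed positive gains in (5)–(6), and for every $r>0$, there is $C_r$ such that

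$$x(t)\le C_r\,e^{-\lambda(t-t_0)/4}x(t_0)\qquad\text{whenever }t\ge t_0\ge0,\ x(t_0)\le r .\tag{8}$$

Under (b), estimate (8) holds for the gains (7) and every $\kappa\ge\kappa_0(F,L,\mu,k)$, and $u_2-u_2^d\to0$. If $a(t,n)\ge\mu$ for all $t$ and all unit $n$, then $\lambda$ can be chosen arbitrarily.

*Proof.* Clearly (c) implies (a).

*(a) implies (b).* We may assume $N\ge1$. Put $w=R_du_1-f\in W(t)$. By convexity $w/N\in W(t)$, so $n^Tw\le N\sigma(t,n)$ for every unit $n$. From $\dot e_v=Q(f+w)-f$ we obtain

$$\frac d{dt}(Q^Te_v)=w+(I-Q^T)f-e_\omega\times Q^Te_v .$$

Split $f$ into its components along and across $n$, and use $(n-Qn)^Tn=|n-Qn|^2/2$. This gives $(n-Qn)^Tf\le x|f\times n|+Fx^2/2$. Therefore

$$\frac d{dt}(n^TQ^Te_v)\le N\sigma(t,n)+x|f\times n|+(1+F)x^2 .$$

Fix $T>0$ with $Ce^{-\gamma T}\le1/2$. Then fix $\delta\in(0,r]$ with $(1+F)C^2T\delta\le1/4$. Start at any $t_0$ with $e_v=-\delta n$ and all other errors zero. On $[t_0,t_0+T]$ we have $x\le C\delta$, and $n^TQ^Te_v$ increases by at least $\delta/2$. Hence

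$$\frac\delta4\le(N+C\delta)\int_{t_0}^{t_0+T}\sqrt{a(\tau,n)}\,d\tau .$$

The constants do not depend on $t_0$ or $n$, so the Cauchy–Schwarz inequality gives (3).

*(b) implies (c).* We derive the error dynamics, bound the attitude and velocity errors, and then prove exponential decay.

*Step 1: error dynamics.* Since $\dot e_\omega=R_d(\dot\omega-\dot\omega_d+\omega_d\times\omega)$, law (6) gives

$$\ddot\theta=-2\kappa\dot\theta-\kappa^2(\theta-\theta_c).\tag{9}$$

Law (5) gives $R_du_1=f+w$, where $w=\Pi_{W(t)}(kz)$ and $|w|\le k|z|$. Thus

$$\dot e_v=\Gamma(t,kz)+d,\qquad\Gamma(t,y):=\Pi_{W(t)}(y)+(f\times y)\times f,\tag{10}$$

where

$$d=(\theta-\theta_c)\times f+(Q-I-[\theta]_\times)f+(Q-I)w .$$

The map $\Gamma(t,\cdot)$ is $\Lambda$-Lipschitz and vanishes at $0$. The closed loop is measurable in time and locally Lipschitz in $(e_p,e_v,\theta,\dot\theta)$. Also $|\theta_c|\le\vartheta/2$ and $|\dot e_v|\le2F+1$. Solutions are therefore unique and exist for all $t\ge t_0$, and $\theta,\dot\theta$ are bounded in terms of $r$.

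Below, "eventually" means for all $t\ge t_0+t_*$, with $t_*$ depending only on $r$ and the fixed parameters.

*Step 2: attitude.* The impulse response of (9) is nonnegative and has integral one. So $|\theta|$ is at most $\vartheta/2$ plus the norm of the decaying free response. Hence $|\theta|\le\vartheta$ eventually, and from the start if $x(t_0)$ is small. We work on this time range.

Put $\hat\theta=\theta+\dot\theta/\kappa$ and $E=|\theta-\theta_c|+2|\hat\theta-\theta_c|$. Equation (9) becomes $\dot\theta=\kappa(\hat\theta-\theta)$, $\dot{\hat\theta}=\kappa(\theta_c-\hat\theta)$. It follows that

$$\dot E\le-\frac\kappa2E+3|\dot\theta_c| .$$

Using (4), $\vartheta\le1$ and $|\theta|\le E+Fk|z|$, we get

$$|d|\le2FE+k\Lambda\vartheta|z|=2FE+\frac\lambda4|z| .\tag{11}$$

Moreover,

$$|\dot\phi|\le\lambda(|s|+|\phi|),\qquad\frac d{dt}|e_p|\le|s|-|\phi| .\tag{12}$$

The local Lipschitz constant of $\operatorname{sat}_{\eta_v}$ at $s$ is $\min\{1,\eta_v/|s|\}$. Hence $|\dot z|\le|\dot e_v|+\lambda(|z|+|\phi|)$, however large $s$ is. Combining this with (10), (11) and $|\dot\theta_c|\le kL|z|+kF|\dot z|$ gives

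$$3|\dot\theta_c|\le c_1(|z|+|\phi|+E),$$

where $c_1>0$ depends on $F,L,\mu,k$ but not on $\kappa$. Set

$$\kappa_0=4c_1+4\lambda+72Fc_1/\lambda .$$

For $\kappa\ge\kappa_0$,

$$\dot E\le-\frac\kappa4E+c_1(|z|+|\phi|).\tag{13}$$

Since $|z|+|\phi|\le2\eta_v$, eventually $E\le9c_1\eta_v/\kappa$. By (11), we then have $|d|\le\lambda\eta_v/2$.

*Step 3: velocity.* Lemma 2 in the Appendix provides a function $V(t,\xi)$ with $|\xi|/2\le V\le|\xi|$ such that

$$\dot\xi=-\Gamma(t,k\operatorname{sat}_{\eta_v}\xi)+\delta\quad\Longrightarrow\quad\dot V\le-12\lambda|\operatorname{sat}_{\eta_v}\xi|+2|\delta| .\tag{14}$$

Apply this to $\xi=-e_v$. Since $|z-\operatorname{sat}_{\eta_v}\xi|\le\eta_p$, eventually

$$|\delta|\le k\Lambda\eta_p+|d|\le\tfrac34\lambda\eta_v .$$

So $\dot V\le-\frac32\lambda\eta_v$ whenever $V\ge\eta_v/4$. Eventually, then, $|e_v|\le\eta_v/2$ and $|s|\le\eta_v$.

*Step 4: decay.* While $|\theta|\le\vartheta$ and $|s|\le\eta_v$, we have $z=s$. Apply (14) with $\xi=s$ and $\delta=-d-\dot\phi$, and set

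$$H=V(t,s)+4\lambda|e_p|+\frac{\lambda}{c_1}E .$$

By (11)–(13),

$$\dot H\le-\frac92\lambda|s|-\lambda|\phi|-\Big(\frac{\lambda\kappa}{4c_1}-4F\Big)E\le-\lambda\Big(|s|+|\phi|+\frac\lambda{c_1}E\Big).$$

Since $|\phi|=\min\{\eta_p,\lambda|e_p|\}$, it follows that

$$\dot H\le-\lambda\min\{\eta_p,H/4\}.\tag{15}$$

For a constant $c$, we have $H(t_0)\le c\,x(t_0)$ and $x\le cH$. The second bound uses $|\theta|\le E+Fk|s|$ and $|\dot\theta|\le\kappa E$.

Choose $r_0>0$ so small that $x(t_0)\le r_0$ implies both $|\theta|\le\vartheta$ for all $t\geq t_0$ and $H(t_0)<\min\{\eta_v/2,4\eta_p\}$. Because $|s|\le2H$, inequality (15) then holds for all $t\ge t_0$ and gives (8).

If $r_0<x(t_0)\le r$, then Steps 2 and 3 and (15) show that eventually $H\le4\eta_p$ and $H$ decays at rate $\lambda/4$. Until then, $x$ is bounded in terms of $r$. As $x(t_0)>r_0$, this gives (8) with a larger constant.

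Finally, $H\to0$ and (6) give $u_2-u_2^d\to0$. If $a\ge\mu$ pointwise, then (3) holds for every $T$, so (7) allows every $k$. ∎

When $\mathcal U$ is bounded, the acceleration is bounded, so $C_r$ must depend on $r$ for any controller. The model of [1] has unbounded thrust, and there the dependence can be removed.

**Theorem 2.** Let $R_d$ be admissible, let (3) hold, and let every $\mathcal U(t)$ contain $\mathbb R_{\ge0}e_3$. For $\lambda$ as in (7), a controller with at most one switch achieves (8) for all initial states with a single constant in place of $C_r$.

*Proof.* We construct a first mode for large errors. Choose a smooth periodic orientation $R_0(t)$ whose third column $b_0$ visits all six vectors $\pm e_i$. The cones $W_0(t)=\mathbb R_{\ge0}b_0(t)$, with zero nominal force, have authority $(n^Tb_0)_+^2$. By compactness, its mean over a period is at least some $\mu_0>0$ for all unit $n$.

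Set $k_0=48\lambda/\mu_0$. Speed up $R_0$, which leaves $\mu_0$ unchanged, until its period is at most $\mu_0/(3\Lambda^2k_0)$. Lemma 2 then provides a function $V_0$ satisfying (14) for these data, without saturation.

In the first mode, put $s=-e_v-\lambda e_p$ and $u_1=k_0(b_0^Ts)_+e_3$. Use (6) with $R_0$ in place of $R_d$, with $\theta_c=0$, and with $\kappa=1+\lambda+|\omega(t_0)|$. Let $c$ denote constants independent of the initial state and time. Initially $|\theta|\le4$ and $|\dot\theta|\le c\kappa$, so (9) gives

$$|\theta|+|\dot\theta|/\kappa\le c\,e^{-\kappa(t-t_0)/2}.$$

In particular $\int_{t_0}^\infty|\theta|\,dt\le c$, and $|\omega|\le c+c\,e^{-\lambda(t-t_0)/2}x(t_0)$.

The translational error obeys $\dot e_v=\Pi_{W_0}(k_0s)+d$, with $|d|\le k_0|\theta||s|+F$. Let $H_0=V_0(t,s)+4\lambda|e_p|$. Relations (12) and (14), with $\phi=\lambda e_p$, give

$$\dot H_0\le\Big(-\frac\lambda2+4k_0|\theta|\Big)H_0+2F .$$

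By Gronwall's inequality, the error $x$, still measured relative to $(p_r,R_d)$, satisfies

$$x(t)\le c_2e^{-\lambda(t-t_0)/2}x(t_0)+c_2$$

for a fixed $c_2$. Use the first mode as long as $x>2c_2$. During this time $x(t)\le2c_2e^{-\lambda(t-t_0)/2}x(t_0)$, so the mode ends in finite time. Then reinitialize $\theta$ and switch permanently to the controller of Theorem 1. Estimate (8) with $r=2c_2$ completes the proof. ∎

**Remark 3 (Nonconvex sets).** The feedback can be used with any measurable family of closed convex subsets of the force set that contains $u_d(t)$. Under the margin hypothesis of [1, Theorem 2], a ball of fixed radius around $u_d(t)$ is such a subset, and it gives a pointwise lower bound on $a$. That case is therefore covered without convexity.

## IV. Computation of $R_d$ for Unfeasible References

In this section $\mathcal U$ is constant, $\dot f$ is Lipschitz, and the reference orientation $R_r$ has a bounded Lipschitz angular velocity. The reference is *feasible at time $t$* if $R_r^Tf\in\mathcal U$ at that time.

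Let $R_\star(t)$ be any orientation with $u_\star:=R_\star^Tf\in\mathcal U$ that equals $R_r(t)$ at feasible times. The main example is the closest feasible orientation of [1], for any cost function, evaluated at zero position and velocity errors. No regularity of $R_\star$ is assumed. Put $\rho=|f|$.

**Assumption 1 (Thrust margin).** The set $\mathcal U$ contains $0$ and a positive multiple $\bar u$ of $e_3$. For some $\nu>0$ and all $t$,

$$\bar u^Tu_\star\ge\rho^2+2\nu .$$

This says that moving from $u_\star$ toward $\bar u$ increases the force magnitude. It keeps $\rho$ away from $0$ and from $|\bar u|$, but allows $u_\star\in\partial\mathcal U$. With unbounded thrust it reduces to $\inf_te_3^Tu_\star>0$. It thus holds for the underactuated and conic vehicles if $\inf\rho>0$, and for the cylindric vehicle if $\inf\rho>r_{xy}$.

Below, $C$ denotes constants that depend on the vehicle, the reference and $R_\star$. They do not depend on the parameters $h,\delta,\varepsilon,M$ introduced later.

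The planner interpolates body-frame forces, which keeps them in $\mathcal U$ by convexity, and then recovers an orientation. We first introduce suitable coordinates.

With $\hat f=f/\rho$, let $P(t)\in SO(3)$ solve $\dot P=[\hat f\times\dot{\hat f}]_\times P$ with $P(0)e_3=\hat f(0)$. Then $Pe_3=\hat f$, and $\dot P,\ddot P$ are bounded. Let $Z(\psi)$ be the rotation by $\psi$ about $e_3$. For $e_3^Tu>0$, let $S(u)$ be the smallest rotation taking $u/|u|$ to $e_3$. It depends smoothly on $u$.

If $u=R^Tf$ has positive third component, then $P^TRS(u)^T$ fixes $e_3$. Hence

$$R=PZ(\psi)S(u)\tag{16}$$

for an angle $\psi$ that is unique modulo $2\pi$. We call $(u,\psi)$ the coordinates of $R$.

Interpolation shortens the force, so its magnitude must be restored. Consider the convex set

$$K(t)=\{v:\ |v|\le\rho,\ \bar u^Tv\ge\rho^2+\nu\}.$$

For $v\in K(t)$, put $\beta=v^T(\bar u-v)\ge\nu$ and

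$$v^\sharp=v+\frac{\rho^2-|v|^2}{\beta+\sqrt{\beta^2+|\bar u-v|^2(\rho^2-|v|^2)}}\,(\bar u-v).$$

This is the point of norm $\rho$ on the segment from $v$ to $\bar u$. It lies in $K(t)$, and it lies in $\mathcal U$ if $v$ does. For $\zeta=(v,\psi)\in K(t)\times\mathbb R$, define

$$\Phi(t,\zeta)=PZ(\psi)S(v^\sharp),\qquad\text{so that}\quad\Phi^Tf=v^\sharp .$$

The factor $Z(\psi)S(v^\sharp)$ is smooth in $(\rho,v,\psi)$ and periodic in $\psi$, and $(\rho,v)$ ranges over a compact set. So $\Phi$ is $C$-Lipschitz in $\zeta$. Along a curve $R_d=\Phi(t,\zeta(t))$, the chain rule gives

$$|\omega_d|^2+|\dot\omega_d|+|u_2^d|\le C(1+|\dot\zeta|^2+|\ddot\zeta|).\tag{17}$$

**Algorithm 1 (Planner with step $h$).** Let $t_j=jh$ and $I_j=[t_{j-1},t_{j+1}]\cap[0,\infty)$ for $j\ge0$.

1. Let $\zeta_\star=(u_\star,\psi_\star)$ be the coordinates of $R_\star$. On $(t_j,t_{j+1}]$, choose $\psi_\star$ in $(\psi_\star(t_j)-\pi,\psi_\star(t_j)+\pi]$.
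2. If the reference is feasible throughout $I_j$, set $\zeta_j=\zeta_\star$ on $I_j$. Otherwise, let $\zeta_j$ be the affine function equal to $((1-c_0h^2)u_\star,\psi_\star)$ at both ends of $I_j$, where $c_0=\sup|\ddot\rho|/\inf\rho$.
3. Put $\chi_j(t)=\cos^2\frac{\pi(t-t_j)}{2h}$ on $I_j$ and $\chi_j=0$ elsewhere. Output
$$\zeta_d=\sum_j\chi_j\zeta_j,\qquad R_d=\Phi(t,\zeta_d).$$

At time $t$, the planner uses the reference only up to time $t+2h$.

**Theorem 3.** Under Assumption 1, there are $h_0,\mu>0$ such that, for every $0<h\le h_0$:

(i) $R_d$ is admissible, and $a(t,n)\ge\mu$ for all $t$ and all unit $n$;

(ii) $R_d(t)=R_r(t)$ if the reference is feasible at all times within $2h$ of $t$.

Consequently, (5)–(6) tracks $(p_r,R_d)$ from every initial state, in the sense of (8), at any prescribed rate and with gains independent of $h$. With unbounded thrust, Theorem 2 also applies.

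*Proof.* Write $\zeta_j=(v_j,\psi_j)$. We claim that $v_j(t)\in\mathcal U\cap K(t)$ on $I_j$. On feasible windows this follows from Assumption 1.

On the other windows, $v_j(t)$ is a convex combination of $0$ and two points of $\mathcal U$, so it lies in $\mathcal U$. The chord of $\rho$ over $I_j$ is at most $(1+c_0h^2)\rho(t)$, which gives $|v_j(t)|\le\rho(t)$. For small $h$ we also have

$$\bar u^Tv_j(t)\ge(1-c_0h^2)\big(\rho(t)^2+2\nu-Ch\big)\ge\rho(t)^2+\nu .$$

This proves the claim. The $\chi_j$ form a partition of unity, so the force part of $\zeta_d$ lies in $\mathcal U\cap K(t)$. Hence so does $u_d$.

On a feasible window $R_\star=R_r$, so by (16) its coordinates have bounded first and second derivatives, with $\psi$ read modulo $2\pi$. For small $h$, Step 1 selects a continuous branch there. Thus $|\dot\zeta_j|+|\ddot\zeta_j|\le C$ on such windows. On the other windows $|\dot\zeta_j|\le C/h$ and $\ddot\zeta_j=0$.

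On $[t_j,t_{j+1}]$ we have $\zeta_d=\zeta_j+\chi_{j+1}(\zeta_{j+1}-\zeta_j)$ and $|\zeta_{j+1}-\zeta_j|\le C$. Each $\chi_j$ has a Lipschitz derivative, so $\dot\zeta_d$ is bounded and Lipschitz. By (17), $R_d$ is admissible.

Let $N=\max\{1,2|\bar u|\}$. The vectors $w^+=R_d(\bar u-u_d)/N$ and $w^-=-f/N$ lie in $W(t)$ and have norm at most one. They satisfy $f^Tw^+\ge\nu/N$ and $-f^Tw^-=\rho^2/N$. Proposition 1 gives a lower bound on $a$ that is independent of $h$.

In case (ii), both windows active at $t$ are feasible, so $\zeta_d(t)=\zeta_\star(t)$. ∎

We next estimate how close $R_d$ is to $R_\star$.

**Lemma 1.** Let $h\le h_0$ and $\delta\ge h^2$. Suppose a curve $\tilde\zeta$ with Lipschitz derivative satisfies $|\tilde\zeta-\zeta_\star|\le\delta$ and $|\ddot{\tilde\zeta}|\le\delta/h^2$ on $I_j\cup I_{j+1}$. Then, on $[t_j,t_{j+1}]$,

$$\|R_d-R_\star\|\le C\delta,\qquad\Big|\frac{d^i}{dt^i}(\zeta_d-\tilde\zeta)\Big|\le\frac{C\delta}{h^i}\quad(i=0,1,2).$$

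*Proof.* Let $l\in\{j,j+1\}$. For either type of window, $\zeta_l-\tilde\zeta$ has norm at most $C\delta$ at the ends of $I_l$, and its second derivative is bounded by $C\delta/h^2$. Comparing this function with its chord bounds it by $C\delta$, and its derivative by $C\delta/h$, throughout $I_l$.

Now apply the product rule to $\zeta_d-\tilde\zeta=\sum_l\chi_l(\zeta_l-\tilde\zeta)$, using $|\chi_l^{(i)}|\le Ch^{-i}$. The orientation estimate follows because $\Phi$ is Lipschitz and $\Phi(t,\zeta_\star)=R_\star$. ∎

The next theorem compares the closed loop with an arbitrary rotational motion. That motion may use the entire future reference, and it need not respect the force constraint or track the position.

**Theorem 4.** Let Assumption 1 hold and let $R_\star$ be uniformly continuous. There are $\varepsilon_0,C>0$ with the following property. Suppose $0<\varepsilon\le\varepsilon_0$, $M\ge1$, and some solution of (2) satisfies

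$$\|\tilde R-R_\star\|\le\varepsilon,\qquad|\tilde u_2|\le M\qquad\text{for all large }t .\tag{18}$$

Run Algorithm 1 with $h=\sqrt{\varepsilon/M}$ and the feedback of Theorem 3. Then, from every initial state, $u_1\in\mathcal U$ at all times, $e_p$ and $e_v$ tend to zero exponentially, and

$$\limsup_{t\to\infty}\|R-R_\star\|\le C\varepsilon,\qquad\limsup_{t\to\infty}|u_2|\le CM .$$

*Proof.* By (16), $Z(\psi_\star)$ is uniformly continuous. For small $\varepsilon_0$ we therefore have $h\le h_0$, and Step 1 selects a continuous $\psi_\star$.

For large $t$, $|\tilde R^Tf-u_\star|\le F\varepsilon$. So the third component of $\tilde R^Tf$ is bounded away from zero, and $\tilde R$ has coordinates $\tilde\zeta$. Choose its angle nearest to $\psi_\star$. Then $\tilde\zeta$ is continuous and $|\tilde\zeta-\zeta_\star|\le C\varepsilon$.

Lemma 3 in the Appendix gives $|\tilde\omega|^2+|\dot{\tilde\omega}|\le CM$. Differentiating the coordinates gives $|\dot{\tilde\zeta}|^2+|\ddot{\tilde\zeta}|\le CM$. Since $Mh^2=\varepsilon$, Lemma 1 applies with $\delta=C\varepsilon$. For large $t$ it yields

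$$\|R_d-R_\star\|\le C\varepsilon,\qquad|\dot\zeta_d|\le C\sqrt M,\qquad|\ddot\zeta_d|\le CM .$$

By (17), $|u_2^d|\le CM$. Theorems 1 and 3 give the position tracking, together with $R-R_d\to0$ and $u_2-u_2^d\to0$. ∎

Let $\varepsilon^*(M)$ be the infimum of $\limsup\|R-R_\star\|$ over all solutions of (1)–(2) with $e_p\to0$ and $\limsup|u_2|\le M$.

**Corollary 1.** Let Assumption 1 hold and let $R_\star$ be Lipschitz. Suppose it has *recurring corners*: there are $c_*,\tau_*>0$ and arbitrarily large times $t$ at which

$$\|R_\star(t+\tau)-2R_\star(t)+R_\star(t-\tau)\|\ge c_*\tau\qquad(0<\tau\le\tau_*).$$

Then $c/M\le\varepsilon^*(M)\le C/M$ for some $c,C>0$ and all large $M$. The upper bound is achieved from every initial state by Algorithm 1 and (5)–(6).

*Proof.* For small $h$, the curve $\zeta_\star$ is $C$-Lipschitz. Apply Lemma 1 with the constant curve $\tilde\zeta=\zeta_\star(t_j)$ and $\delta=Ch$. With (17), this gives $\|R_d-R_\star\|\le Ch$ and $|u_2^d|\le C/h$. Taking $h=C/M$ proves the upper bound.

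For the lower bound, take any solution in the definition of $\varepsilon^*(M)$ and any $\varepsilon>\limsup\|R-R_\star\|$. We may assume $\varepsilon\le\varepsilon_0$, since otherwise $\varepsilon\ge c/M$ for large $M$. Lemma 3, applied with $2M$, gives $\|\ddot R\|\le CM$ for large $t$. At a late corner,

$$c_*\tau\le4\varepsilon+CM\tau^2 .$$

For large $M$ we may take $\tau=c_*/(2CM)$, which gives $\varepsilon\ge c_*^2/(16CM)$. ∎

## V. Examples

### A. Flight on the boundary

A conic vehicle flies level on a horizontal circle with centripetal acceleration $g\tan\alpha$. The nominal force lies on $\partial\mathcal U$ at all times, so [1, Theorem 2] does not apply. Here $e_3^Tu_d=g$. Proposition 1 and Theorem 2 give global exponential tracking of the full pose at any rate.

### B. Feasibility does not decide trackability

For an underactuated vehicle in permanent free fall, $f=0$ and every orientation is feasible. Its authority is $a(t,n)=(n^TR_re_3)_+^2$. By Theorem 1 and compactness, a smooth periodic $R_r$ gives an exponentially trackable pose exactly when the curve $R_re_3$ lies in no closed hemisphere. Rotation about a fixed axis never satisfies this.

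Failure can also occur with nonzero force. A cylindric vehicle with $r_{xy}=g$ can hover on its side with $u_d=ge_1$. Then $a(t,e_3)=0$, so no controller has property (a).

### C. An unfeasible sinusoid

Take a cylindric vehicle with $R_r=I$ and $f=(A\sin t,0,g)$, where $A>r_{xy}$. This is a constant-frequency version of Experiment 1.1 in [1]. Write $f_1=A\sin t$. The optimizer of [1, Sec. IV] returns the identity when $|f_1|\le r_{xy}$. Otherwise it returns a pitch rotation by

$$\operatorname{sign}(f_1)\Big(\arctan\frac{|f_1|}{g}-\arcsin\frac{r_{xy}}{|f|}\Big).$$

We have $e_3^Tu_\star\ge g$, so Assumption 1 holds. The pitch is periodic, Lipschitz and piecewise smooth. Its rate jumps by $\sqrt{A^2-r_{xy}^2}/g$ in magnitude four times per period.

Corollary 1 applies. No bounded moment gives $R-R_\star\to0$, and the proposed controller attains the optimal order $1/M$ while the position error tends to zero.

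## VI. Conclusions

For convex force sets and unconstrained moment, persistent authority characterizes the admissible pose trajectories that can be tracked uniformly and exponentially with bounded force. When such tracking is possible locally by any input, an explicit feedback achieves it from every initial state. For unfeasible references with a thrust margin, interpolating the body-frame force removes the need for a differentiable optimizer. For uniformly continuous optimizers, it loses only constant factors in steady-state accuracy and moment.

The gain bounds are conservative, and the best constants in Theorem 4 are not determined. Joint force and moment constraints, and weaker forms of convergence when (3) fails, remain to be studied.

## VII. Appendix

**Lemma 2.** Let $W(t)$ be a measurable family of closed convex sets containing $0$, and let $|f|\le F$. Assume (3) and $0<k\le\mu/(3\Lambda^2T)$, and put $\lambda=k\mu/48$. Assume either that $k\eta_v\le1$, or that every $W(t)$ is a cone and $\eta_v=\infty$. Then there is a locally Lipschitz function $V$ with $|\xi|/2\le V(t,\xi)\le|\xi|$ that satisfies (14) along absolutely continuous curves.

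*Proof.* The point $\Pi_W(y)$ maximizes $y^Tw-|w|^2/2$ over $W$. Let $w^*$ attain $\sigma=\sigma(t,y)$. If $|y|\le1$ or $W$ is a cone, then $\sigma w^*\in W$. Comparing with this point gives $y^T\Pi_W(y)\ge\sigma^2/2$. Hence

$$y^T\Gamma(t,y)\ge a(t,y)/2 .\tag{19}$$

Let $b(t,z)=a(t,z)/|z|$, with $b(t,0)=0$. Since $a\le\Lambda|z|^2$ and $|\nabla_za|\le2\Lambda|z|$ almost everywhere, $b$ is $3\Lambda$-Lipschitz in $z$. Define

$$B(t,z)=\frac1T\int_t^{t+T}(t+T-\tau)\,b(\tau,z)\,d\tau .$$

Then $0\le B\le\Lambda T|z|/2$, and $B$ is $\frac32\Lambda T$-Lipschitz in $z$. By (3),

$$\partial_tB\ge\mu|z|-b(t,z).$$

The exceptional null set of times can be chosen independently of $z$, because $b$ is uniformly Lipschitz in $z$. Set

$$V(t,\xi)=|\xi|-\frac k2B(t,z),\qquad z=\operatorname{sat}_{\eta_v}\xi .$$

The bounds on $V$ follow from $k\Lambda T\le1/3$.

Along a curve as in (14), inequality (19) gives $\frac d{dt}|\xi|\le-\frac k2b(t,z)+|\delta|$. Also $|\dot z|\le k\Lambda|z|+|\delta|$. The terms in $b$ cancel, and

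$$\dot V\le-\frac{k\mu}2|z|+|\delta|+\frac34k\Lambda T\big(k\Lambda|z|+|\delta|\big)\le-\frac{k\mu}4|z|+2|\delta| .$$

Since $k\mu/4=12\lambda$, this is (14). ∎

**Lemma 3.** Let $R_\star$ be uniformly continuous. There are $\varepsilon_0,C>0$ such that any solution of (2) satisfying (18), with $\varepsilon\le\varepsilon_0$ and $M\ge1$, has

$$|\tilde\omega|^2+|\dot{\tilde\omega}|+\|\ddot{\tilde R}\|\le CM\qquad\text{for all large }t .$$

*Proof.* The angular momentum $\ell=\tilde RJ\tilde\omega$ satisfies $|\dot\ell|\le M$ for large $t$. We have $\dot{\tilde R}=X(\tilde R,\ell)$, where $X(R,\ell)=R[J^{-1}R^T\ell]_\times$. This map satisfies $\|X(R,\ell)\|\ge|\ell|/\|J\|$ and

$$\|X(R,\ell)-X(R',\ell')\|\le\|J^{-1}\|\big(2\|R-R'\||\ell|+|\ell-\ell'|\big).$$

Let $q=1/(4\|J\|\|J^{-1}\|)$ and $\varepsilon_0\le q/4$. Choose $\tau_0>0$ so that $R_\star$ varies by at most $q/2$ on intervals of length $\tau_0$. For large $t$, $\tilde R$ then varies by at most $q$ on such intervals.

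Put $\tau=\tau_0/\sqrt M$. Integrate $\dot{\tilde R}$ over $[t,t+\tau]$ and compare the integrand with its value at $t$:

$$q\ge\|\tilde R(t+\tau)-\tilde R(t)\|\ge\frac{\tau|\ell(t)|}{2\|J\|}-\|J^{-1}\|M\tau^2 .$$

Thus $|\ell(t)|\le C\sqrt M$, which bounds $|\tilde\omega|^2$ by $CM$. The other two bounds follow from (2). ∎
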